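\documentclass{article}
\usepackage{times}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=40truemm,right=40truemm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\dx}{\,\mathrm{d}\bm{x}}

\title{A Short Convergence Proof for Alternate Estimation\\
from Positive and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{alternate estimation}, which learns from \emph{positive} and \emph{unlabeled} data (\emph{PU learning}) by updating a classifier and the class-prior in turn. \citet{kato2018} showed that its population version converges to the largest admissible class-prior. Their proof uses Lagrangian duality for functionals, a local volume estimate, and a nonlinear recurrence. In this paper, we prove the theorem by computing one derivative and integrating one pointwise inequality. The proof needs no fixed-point argument, requires only continuity of the densities, and gives an error bound at every iteration.
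\end{abstract}

\section{Introduction}
We study binary classification when the training data consist of a positive sample and an unlabeled sample \citep{elkan2008}. The classification risk can be estimated from such data without bias, provided that the class-prior is known \citep{duplessis2015}. In general, the two distributions determine only the largest possible value of the class-prior \citep{blanchard2010}.

\citet{kato2018} proposed to train a classifier under a tentative class-prior, to replace that value by the mean output of the classifier, and to repeat. Their main theorem says that, in population, this procedure converges to the largest admissible class-prior. They find the trained classifier through duality, the Euler--Lagrange equation and the KKT conditions. They then bound the progress of one step by integrating over a small ball, and solve the resulting nonlinear recurrence.

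The closest later work that we know is \citet{ivanov2019}, who iterates a similar update with a clipped density ratio in place of the trained classifier. Lemma~2 of that paper identifies the fixed points of the update. It does not treat the risk minimization or the convergence of the iterates, but it suggests a standard route to the latter: show that the iterates decrease to a limit, show that the update is continuous so that the limit is a fixed point, and use the description of the fixed points.

In this paper, we replace these three steps by one linear inequality: the excess of the estimate over any fixed level above the target is reduced by a constant factor at each iteration. We also obtain the trained classifier from the sign of a scalar derivative. Both devices are familiar elsewhere. Pointwise minimization is the usual way to analyze a loss function \citep[e.g.,][]{bartlett2006}. Comparison with a fixed level is the single-threshold idea of optimal stopping \citep{samuelcahn1984,livanos2022}, as we explain in Section~\ref{sec:discussion}. Our contribution is to observe that these two devices give the whole theorem.

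\section{Formulation of PU Learning}
In this section, we fix the notation. Let $q(\bm{x})=p(\bm{x}|y=+1)$ be the density of positive data on $\mathbb{R}^d$, and let
\[
p(\bm{x})=\pi q(\bm{x})+(1-\pi)p(\bm{x}|y=-1)
\]
be the density of unlabeled data, where $\pi$ is the class-prior. We often omit the argument $\bm{x}$. Fix $\epsilon\in(0,1)$ and write $c=1-\epsilon$.

A score function is a measurable map $f:\mathbb{R}^d\to[0,c]$. Under a tentative class-prior $\kappa\geq0$, its PU risk for the logarithmic loss is
\begin{equation}\label{risk}
R^{\kappa}(f)=\int\varphi_{\bm{x}}(f(\bm{x}))\dx,\qquad
\varphi_{\bm{x}}(t)=-\kappa q\log t+(\kappa q-p)\log(1-t),
\end{equation}
with $0\log0=0$. The first term of $\varphi_{\bm{x}}$ is non-negative, and the second is at most $(\kappa q+p)\log(1/\epsilon)$ in absolute value. Hence $R^\kappa(f)$ is well defined in $(-\infty,+\infty]$, and it is finite for $f\equiv c$.

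\section{Alternate Estimation}
In this section, we recall the algorithm and state the results.

\subsection{Algorithm in Population}
Starting from $\pi^{(0)}$, the algorithm of \citet{kato2018} performs the following two steps for $k=0,1,\dots$:
\begin{equation}\label{iteration}
f^{(k+1)}\in\operatorname*{arg\,min}_{0\leq f\leq c}R^{\pi^{(k)}}(f),
\qquad
\pi^{(k+1)}=\int f^{(k+1)}p\dx .
\end{equation}
This is the sequence analyzed in their main theorem.

\subsection{Convergence to Non-negative Class-prior}

\paragraph{Assumptions:} We use a single regularity condition, which is weaker than the Lipschitz continuity assumed by \citet{kato2018}.
\begin{asm}\label{asm}
The densities $p$ and $q$ are continuous.
\end{asm}
The target of the algorithm is the following quantity.
\begin{dfn}[Non-negative class-prior; \citealp{kato2018}]\label{dfn}
\[
\pmax=\sup\{\alpha \mid \alpha q(\bm{x})\leq c\,p(\bm{x})\ \text{for all }\bm{x}\}.
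\]
\end{dfn}
The set in this definition is closed and contains $0$, and integration shows that it is bounded above by $c$. Thus $0\leq\pmax\leq c$ and $\pmax q\leq cp$.

\subsubsection{Convergence Guarantee}
We first describe the training step. The formula below is that of \citet[Lemma~1]{kato2018}; we give a direct proof in Appendix~\ref{app:lemma}.

\begin{lmm}\label{lemma}
For every $\kappa\geq0$, the risk $R^\kappa$ has a minimizer among score functions, and every minimizer $f$ satisfies $fp=\min(\kappa q,cp)$ almost everywhere.
\end{lmm}

Lemma~\ref{lemma} turns (\ref{iteration}) into the scalar recursion
\begin{equation}\label{recursion}
\pi^{(k+1)}=\int\min(\pi^{(k)}q,\,cp)\dx .
\end{equation}
Bounding this integrand from both sides gives the main theorem, which is proved in Appendix~\ref{app:theorem}.

\begin{thm}\label{theorem}
Suppose that Assumption~\ref{asm} holds and $\pi^{(0)}\geq\pmax$. Then $\pi^{(k)}\to\pmax$ as $k\to\infty$. More precisely, for every $a>\pmax$, the number $m=\int_{\{aq>cp\}}q\dx$ lies in $(0,1]$, and
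\begin{equation}\label{bound}
\pmax\leq\pi^{(k)}\leq a+(1-m)^k(\pi^{(0)}-a)\qquad(k\geq1).
\end{equation}
\end{thm}

\citet{kato2018} assume that $\pi=\pmax$ and $\pi^{(0)}>\pi$, so their Theorem~1 is a special case. Appendices~\ref{app:lemma} and~\ref{app:theorem} form the entire proof. The remaining material compares the two results in more detail and is not used in that proof.

\paragraph{Role of continuity:} Assumption~\ref{asm} serves only to show that $\{aq>cp\}$ has positive measure. If ``all $\bm{x}$'' in Definition~\ref{dfn} is replaced by ``almost all $\bm{x}$'', this is automatic, and the same proof applies to arbitrary densities.

\paragraph{Smooth score functions:} \citet{kato2018} also introduce the class $\mathcal{F}$ of continuously differentiable functions with values in $(0,c]$, although the clipped minimizer used in their proof need not belong to it. The infimum of $R^\kappa$ over $\mathcal{F}$ equals the minimum over all score functions (Appendix~\ref{app:smooth}). Hence a minimizer over $\mathcal{F}$, whenever one exists, is covered by Lemma~\ref{lemma} and gives the same update.

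\paragraph{Rate of convergence:} The original theorem states no rate, but its proof arrives at the order $k^{-1/d}$. That proof uses a point $\bm{x}^*$ such that
\begin{equation}\label{contact}
q(\bm{x}^*)>0\quad\text{and}\quad \pmax q(\bm{x}^*)=c\,p(\bm{x}^*).
\end{equation}
Such a point need not exist (Section~\ref{sec:example}). When it does, our inequality gives the same order, as shown in Appendix~\ref{app:rate}.

\begin{cor}\label{rate}
Let $p$ and $q$ be Lipschitz continuous in the $l_1$-norm with constants $L_1$ and $L_2$. Suppose that (\ref{contact}) holds and $\pmax\leq\pi^{(0)}\leq1$. Then, for $k\geq1$,
\[
\pi^{(k)}-\pmax\leq(Ck)^{-1/d},\qquad C=\frac{q(\bm{x}^*)^{d+1}}{4\,d!\,(L_1+L_2)^d}.
\]
\end{cor}

\subsection{Algorithm with Restarts}
For finite samples, Algorithm~1 of \citet{kato2018} adds a heuristic: whenever an update exceeds $\delta$, the initial value is lowered by $\xi>0$ and the iteration starts again. Their proof does not involve this rule, but its effect in population is easy to determine.

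By (\ref{recursion}), we have $\pi^{(k+1)}\leq\pi^{(k)}$ between restarts, so a restart requires the current initial value to exceed $\delta$. If $\pi^{(0)}\leq\delta$, as in their benchmark experiments, no restart occurs. If $\delta-\xi\geq\pmax$, there are finitely many restarts, each new initial value exceeds $\pmax$, and Theorem~\ref{theorem} applies after the last one. Some condition on $\delta$ is necessary. Indeed, if $\delta<\pmax$, a sequence converging to $\pmax$ would eventually consist only of restart values, and these fall by $\xi$ at each step.

\section{Example}\label{sec:example}
In this section, we show that (\ref{contact}) can fail for Lipschitz densities with compact support and $\pi=\pmax$, and that the rate can fail with it. Let $d=1$ and
\[
q(x)=6x(1-x),\qquad p(x)=\left(\tfrac12+x\right)q(x)\qquad(0\leq x\leq1),
\]
with $p=q=0$ elsewhere. Then $\pmax=c/2$. We may take $\pi=c/2$, because $(p-\pi q)/(1-\pi)$ is a density. No point satisfies (\ref{contact}), yet Theorem~\ref{theorem} gives $y_k:=\pi^{(k)}-\pmax\to0$ for every $y_0>0$.

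By (\ref{recursion}), we have $y_{k+1}=\int_0^1\min(y_k,cx)q(x)\,\mathrm{d}x$. Hence all $y_k$ are positive, and
\[
y_{k+1}\geq y_k-\int_0^{y_k/c}(y_k-cx)\,6x\,\mathrm{d}x=y_k\left(1-\frac{y_k^2}{c^2}\right).
\]
If $y_k=O(1/k)$, then $\sum_k y_k^2<\infty$, so $\prod_{k\geq K}(1-y_k^2/c^2)>0$ for large $K$. This contradicts $y_k\to0$. Therefore (\ref{contact}) cannot be dropped from Corollary~\ref{rate}.

\section{Discussion and Conclusion}\label{sec:discussion}
In this paper, we derived the convergence of alternate estimation from a scalar derivative and a pointwise inequality. The inequality has a natural interpretation. With $X\sim q$ and $Z=c\,p(X)/q(X)$, recursion (\ref{recursion}) reads $\pi^{(k+1)}=\mathbb{E}[\min(\pi^{(k)},Z)]$. This is the value recursion of the Cayley--Moser stopping problem \citep{moser1956}, whose asymptotics are well studied \citep[e.g.,][]{entwistle2019}. One sees up to $k$ independent costs distributed as $Z$, and either accepts one on arrival or pays $\pi^{(0)}$ at the end. The upper bound in (\ref{bound}) corresponds to the rule that accepts the first cost below $a$. Like the original theorem, our result concerns exact minimization in population; finite samples and restricted models require a separate analysis.

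\appendix

\section{Proof of Lemma 1}\label{app:lemma}
\begin{proof}
Differentiating the integrand in (\ref{risk}) gives
\[
\varphi_{\bm{x}}'(t)=\frac{pt-\kappa q}{t(1-t)}\qquad(0<t<1).
\]
Where $p>0$, this has the sign of $t-\kappa q/p$, so the unique minimizer of $\varphi_{\bm{x}}$ on $[0,c]$ is $f^*=\min(\kappa q/p,c)$. Where $p=0$, the derivative is non-positive, and we put $f^*=c$. Thus $f^*$ minimizes the integrand at every point, and hence minimizes $R^\kappa$. Since the minimum is finite, any minimizer $f$ has the same integrand as $f^*$ almost everywhere, and so $f=f^*$ almost everywhere on $\{p>0\}$. Therefore $fp=f^*p=\min(\kappa q,cp)$ almost everywhere.
\end{proof}

\section{Proof of Theorem 1}\label{app:theorem}
\begin{proof}
Fix $a>\pmax$ and let $A=\{aq>cp\}$. This set is non-empty by Definition~\ref{dfn} and open by Assumption~\ref{asm}, and $q>0$ on it. Hence $m=\int_Aq\dx\in(0,1]$. If $\pi^{(k)}\geq\pmax$, then, since $\pmax q\leq cp$,
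\[
\pmax q\ \leq\ \min(\pi^{(k)}q,\,cp)\ \leq\
\begin{cases}
aq&\text{on }A,\\
\pi^{(k)}q&\text{outside }A.
\end{cases}
\]
Integrating and using (\ref{recursion}), we obtain
\begin{equation}\label{step}
\pmax\ \leq\ \pi^{(k+1)}\ \leq\ a+(1-m)(\pi^{(k)}-a).
\end{equation}
Induction gives (\ref{bound}). Its right-hand side tends to $a$, and $a>\pmax$ was arbitrary, so $\pi^{(k)}\to\pmax$.
\end{proof}

\section{Smooth Score Functions}\label{app:smooth}
We show that $\inf_{f\in\mathcal{F}}R^\kappa(f)=R^\kappa(f^*)$, where $f^*$ is as in Appendix~\ref{app:lemma}. For $0<\tau<c$, let $f_\tau=\max(f^*,\tau)$. Since $\varphi_{\bm{x}}$ is non-decreasing on $[f^*,c]$, the function $\varphi_{\bm{x}}(f_\tau)$ lies between the integrable functions $\varphi_{\bm{x}}(f^*)$ and $\varphi_{\bm{x}}(c)$. By dominated convergence, $R^\kappa(f_\tau)\to R^\kappa(f^*)$ as $\tau\to0$.

For fixed $\tau$, the standard mollifications of $f_\tau$ belong to $\mathcal{F}$, take values in $[\tau,c]$, and converge to $f_\tau$ almost everywhere. Both logarithms in (\ref{risk}) are bounded on $[\tau,c]$, so the risks of these mollifications converge to $R^\kappa(f_\tau)$, again by dominated convergence. This proves the claim.

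\section{Proof of Corollary 1}\label{app:rate}
\begin{proof}
Write $y_k=\pi^{(k)}-\pmax$, $q^*=q(\bm{x}^*)$ and $L=L_1+L_2$. By (\ref{recursion}) and (\ref{bound}), we have $1\geq y_0\geq y_1\geq\dots\geq0$, so it suffices to consider steps with $y_{k+1}>0$.

Take $a=\pmax+y_k/2\leq1$. The function $aq-cp$ is $L$-Lipschitz and equals $y_kq^*/2$ at $\bm{x}^*$. Hence $aq>cp$ and $q\geq q^*/2$ on the open $l_1$-ball of radius $y_kq^*/(2L)$ around $\bm{x}^*$. This ball has volume $(y_kq^*/L)^d/d!$, so $m\geq2Cy_k^d$. Now (\ref{step}) gives
\[
y_{k+1}\leq y_k(1-m/2)\leq y_k(1-Cy_k^d).
\]
As in \citet{kato2018}, we pass to reciprocals:
\[
y_{k+1}^{-d}\geq y_k^{-d}(1-Cy_k^d)^{-d}\geq y_k^{-d}(1+Cy_k^d)=y_k^{-d}+C.
\]
Summing over the steps yields $y_k^{-d}\geq Ck$ whenever $y_k>0$.
\end{proof}

\end{document}
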